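\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\div}{\operatorname{div}}

\title{The Limits of Local Search for Fair Diversity Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair Diversity Maximization asks for $k_i$ points from each of $m$ groups in a
metric space, with the smallest distance between chosen points as large as
possible. Ansari et al.\ recently used local search to obtain a
$4$-approximation for constant $m$ and a $2$-approximation for $m=2$, and asked
whether the factor $4$ can be lowered.

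We show that no choice of potential function lowers it in general. Consider a
local search that inserts at most $r$ points per move and is guided by an
\emph{arbitrary} function of the selected points, their groups, and their mutual
distances. If $44$ groups have quotas at least $Cr^2$, for an absolute constant
$C$, then its locality gap is at least $4$. Three groups with quotas at least
$r^2$ already force a gap of $3$, whereas for two groups, moves of size two
achieve gap $2$. We also prove that, unless $\mathrm{P}=\mathrm{NP}$, no
deterministic polynomial-time algorithm maintains a factor below $4$ under
insertions and deletions with constant amortized recourse. This holds even for
two groups and a known optimum value that never changes. Both lower bounds of
$4$ are tight in their models.
\end{abstract}

\section{Introduction}

A summary of a large dataset should not contain near-duplicates. Max-min
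diversity expresses this requirement by asking for $k$ points of a metric space
whose closest pair is as far apart as possible. A greedy algorithm approximates
the optimum within a factor of $2$, and doing better is
NP-hard~\cite{RRT94}.

A summary is often also expected to represent several categories in fixed
proportions. In Fair Diversity Maximization, the points come in $m$ disjoint
groups and exactly $k_i$ must be taken from group $i$. Moumoulidou et
al.~\cite{MMM21} introduced the problem and gave a $(3m-1)$-approximation, and
Addanki et al.~\cite{AMMM22} reduced the factor to $m+1$.

Local search has recently made the factor independent of $m$. Mahabadi et
al.~\cite{MNS26} obtained factor $6$ in time $f(m)\operatorname{poly}(n)$. Ansari
et al.~\cite{AAB26} obtained factor $4$ for constant $m$ and factor $2$ for
$m=2$. Both results for general $m$ rest on the fact that a close pair can be
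eliminated by an exchange whose size depends only on $m$. Ansari et al.\ ask
whether $4$ can be improved, and whether $2$ is attainable for other small values
of $m$.

The usual ways to improve a local search are to allow larger exchanges and to
steer it by a more refined potential function. In this paper, we study how much
these two changes can achieve.

\subsection{Our Contributions}

In our model, a move inserts at most $r$ points and deletes any number, never
exceeding a quota. A \emph{potential} is any function of the selected points,
their groups, and their mutual distances. It may use the optimum value, and it
need not be monotone, a sum over pairs, or even computable. Its \emph{locality
gap} is the worst approximation factor of a local optimum. Our main result is a
lower bound for all potentials at once.

\begin{theorem}\label{thm:four}
There is an absolute constant $C$ such that, if at least $44$ groups have quotas
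at least $Cr^2$, then every potential has locality gap at least $4$ for moves of
size $r$.
\end{theorem}

For $m$ groups, gap $4$ is attained with $r=2^{m-1}$
(Lemma~\ref{lem:upper}). So for fixed $m\ge44$ and equal quotas summing to $k$,
the best gap is exactly $4$ for every move size from $2^{m-1}$ up to a constant
multiple of $\sqrt{k}$. Our second result shows that the factor $2$ is lost as
soon as a third group appears.

\begin{theorem}\label{thm:three}
If at least three groups have quotas at least $r^2$, then every potential has
locality gap at least $3$ for moves of size $r$. For two groups, some potential
has locality gap at most $2$ for moves of size $2$.
\end{theorem}

Small exchanges also make it possible to maintain a solution while points are
inserted and deleted. The number of selected points replaced per update is the
\emph{recourse}. Here the factor $4$ is a barrier already for two groups, and for
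algorithms that need not follow any potential. Call an update sequence
\emph{steady} if the optimum value is the same at all times and is given to the
algorithm.

\begin{theorem}\label{thm:dynamic}
Fix $m\ge2$, and consider deterministic algorithms for steady update sequences
with polynomial preprocessing and update time. A $4$-approximation can be
maintained with worst-case recourse $2^{m-1}$. For $c<4$, a $c$-approximation
cannot be maintained with constant amortized recourse unless
$\mathrm{P}=\mathrm{NP}$. For any fixed $\varepsilon\in(0,1)$, it cannot be
maintained with amortized recourse $2^{\log^{1-\varepsilon}n}$ unless NP has
quasi-polynomial-time algorithms.
\end{theorem}

Table~\ref{tab:summary} collects the bounds. They concern these two models, and
do not imply that the static problem is hard to approximate beyond the known
factor $2$.

\begin{table}[t]
\centering
\caption{Best possible factors when the move size or recourse is bounded by a
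function of $m$.}
\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
\bf Model & \bf Groups & \bf Upper bound & \bf Lower bound\\
\midrule
Local search, any potential & $m=2$ & $2$ (Theorem~\ref{thm:three}) & $2$ (Section~\ref{sec:game})\\
 & $3\le m\le43$ & $4$ (from \cite{AAB26}) & $3$ (Theorem~\ref{thm:three})\\
 & $m\ge44$ & $4$ (from \cite{AAB26}) & $4$ (Theorem~\ref{thm:four})\\
\midrule
Steady updates, deterministic & $m\ge2$ & $4$ (from \cite{AAB26}) & $4$ (Theorem~\ref{thm:dynamic}),\\
polynomial time & & & if $\mathrm{P}\ne\mathrm{NP}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{From potentials to a game.}
No single instance defeats every potential, since a potential can be tailored to
the instance. We therefore consider a game in which, before every move, an
adversary replaces all unselected points by a new optimal solution. Suppose that
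it can keep a close pair among the selected points forever. Then, among the
positions that can arise, the one with the best potential is a poor local
optimum.

\paragraph{The difficulty beyond factor 3.}
The adversary makes a point expensive to insert by placing it at distance $1$
from many selected points. Those points must be within distance $2$ of each
other. When the optimum is $3$, such sets are always available, because a new
point can be placed within distance $2$ of every selected point. When the optimum
is $4$, a point at distance $1$ from one optimal point is at distance at least
$3$ from all the others. By obstructing a group, the adversary thus allows the
search to spread that group out, and loses the sets it needs for later
obstructions.

\paragraph{Renewing the obstructions.}
The main step is to make the search rebuild these sets. We arrange that getting
rid of all close pairs requires many replacements in each group of a long chain,
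and we place the replacements so that they form the sets needed next. One
obstruction, built from the sets of $11$ groups, produces new sets in $22$
groups. This surplus covers the groups lost in the following phase.

\paragraph{Two groups under updates.}
For Theorem~\ref{thm:dynamic}, computational hardness supplies the same kind of
set. On instances derived from Label Cover, an efficient algorithm cannot avoid
selecting many points at mutual distance $\OPT/2$. Two updates then force it to
give up all of them.

\subsection{Related Work}

The closest earlier lower bound is due to Mestre et al.~\cite{MTW26}, who showed
that the ball LP of~\cite{AMMM22} has integrality gap exactly $4$. Their example
has a small optimum and a large LP value, so it does not give a poor local
optimum. Their rounding procedure keeps unselected points in its state and lies
outside our model. Mahabadi et al.~\cite{MNS26} proved the bound $2^{m-1}$ on
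the size of a repair in their setting. Our upper bounds of $4$ simply combine
their argument with the two distance scales of Ansari et al.~\cite{AAB26}.

Local search with an auxiliary potential is called non-oblivious; see Khanna et
al.~\cite{KMSV98} and Filmus and Ward~\cite{FW14}. Lower bounds for parametrized
families of potentials were given by Cohen-Addad et al.~\cite{CGH22} for
$k$-median and by Gupta et al.~\cite{GLL23} for set cover. Our passage to
arbitrary potentials uses the standard notion of a trap in a game on a
graph (see, e.g.,~\cite{Zie98}).

Recourse was studied for clustering by Lattanzi and Vassilvitskii~\cite{LV17}.
Fu et al.~\cite{FZT26} found a sharp approximation threshold for submodular
maximization with constant recourse and polynomially many queries. The metric in
our reduction comes from the consistency graph of Feige et al.~\cite{FGL96}.

\section{Preliminaries}

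An instance is a metric space $(X,d)$ on $n$ points, a partition of $X$ into
groups $X_1,\dots,X_m$, and positive quotas $k_i\le|X_i|$ with sum $k\ge2$. We
call the group index $c(p)$ of a point its \emph{color}, and write
$S_i=S\cap X_i$. A set $S$ is a \emph{partial solution} if $|S_i|\le k_i$ for all
$i$, and is \emph{fair} if equality always holds. The smallest distance between
two points of $S$ is $\div(S)$. We write $\OPT$ for the largest diversity of a
fair set, and $S^*$ for a fair set attaining it.

\begin{definition}[Move]
For an integer $r\ge1$, a \emph{move of size $r$} replaces a partial solution $S$
by a partial solution $S'$ with $|S'\setminus S|\le r$.
\end{definition}

\begin{definition}[Potential]
Let the points of an instance be named $1,\dots,n$. A \emph{potential} $\Phi$
assigns a real number to each partial solution $S$. This number may depend on the
names, colors, and mutual distances of the points of $S$, and on $n$, $r$, $\OPT$,
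and the quotas, but on nothing else.
\end{definition}

\begin{definition}[Locality Gap]
A partial solution is a \emph{local optimum} if no move of size $r$ strictly
decreases $\Phi$. For given quotas, the \emph{locality gap} of $\Phi$ is the
supremum of $\OPT/\div(S)$ over all instances and all their local optima $S$. It
is infinite if some local optimum is not fair.
\end{definition}

A search that visits only fair sets is a special case: let $\Phi$ give first
priority to minimizing $k-|S|$.

\section{Adversarial Framework}\label{sec:game}

In this section, we reduce lower bounds on the locality gap to a game, and apply
the reduction to three groups.

Fix the quotas, the move size $r$, and an integer $\mu\ge2$. A
\emph{configuration} is a metric space with $k_i$ points of each color $i$ and
with distances in $\{1,\dots,\mu\}$. It is \emph{bad} if its diversity is $1$.
The adversary chooses the first configuration. A round starting from a
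configuration $S$ has two steps.
\begin{enumerate}
\item The adversary adds a \emph{pool} $P$ of new points, $k_i$ of each color $i$,
at mutual distance $\mu$. The set $S\cup P$ must be a metric space with distances
in $\{1,\dots,\mu\}$.
\item The player chooses a fair subset of $S\cup P$ containing at most $r$ pool
points. This is the next configuration, and all other points are discarded
permanently.
\end{enumerate}
A round thus removes at most $r$ points of $S$. A strategy of the adversary,
which may depend on the history, is \emph{winning} if every configuration that
can arise under it is bad.

\begin{lemma}\label{lem:game}
If the adversary has a winning strategy, then every potential has locality gap at
least $\mu$.
\end{lemma}

\begin{proof}
Name the points of the first configuration $1,\dots,k$, and give each pool the
$k$ names in $\{1,\dots,2k\}$ not currently in use. Let $\mathcal T$ consist of
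all subsets of configurations that can arise under the strategy, each taken with
its names, colors, and distances. This family is finite. Every instance occurring
in the game has $n=2k$ and $\OPT=\mu$, so $\Phi$ is a well-defined function on
$\mathcal T$. Let $S$ minimize it.

Take a history ending in a configuration $\bar S\supseteq S$, and let $P$ be the
pool offered next. Consider the instance $\bar S\cup P$ and any move from $S$ to
$S'$. The set $S'$ has at most $r$ pool points, and it can be completed to a fair
set by adding points of $\bar S$. This completion is a legal reply of the player.
Hence $S'\in\mathcal T$ and $\Phi(S')\ge\Phi(S)$. So $S$ is a local optimum.
Either it is not fair, or it equals $\bar S$ and has diversity $1=\OPT/\mu$.
\end{proof}

For example, let $\mu=2$ and $k>r$. The adversary wins by starting with all
distances equal to $1$ and placing every pool point at distance $1$ from all of
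$S$. Thus no potential has gap below $2$ when $k>r$.

We use the following terms for larger $\mu$. Two points are \emph{adjacent} if
their distance is $1$, and are \emph{mates} if their distance is $\mu$. The
\emph{cell} $C_p$ of a pool point $p$ is the set of points of $S$ adjacent to
$p$. In our strategies, the first configuration has no mates, and pool points have
no mates in $S$. Therefore mates always enter in the same round, and every point
of a configuration has at most $r-1$ mates in it.

We also designate some colors as \emph{active}. The first configuration has one
adjacent pair, with active colors, and all its other distances are $2$. Pool
points of inactive colors always get empty cells, and points of inactive colors
are never put in a cell. Hence all adjacent pairs have active colors.

\begin{lemma}\label{lem:three}
If three colors have quotas at least $r^2$, then the adversary wins for $\mu=3$.
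\end{lemma}

\begin{proof}
Make these three colors active. Let $x,y$ be adjacent points of the current
configuration $S$, let $A=\{c(x),c(y)\}$, and let $g$ be an active color outside
$A$. Greedily choose a set $B$ of $r$ points of color $g$, no two of them mates.
This is possible because each choice rules out at most $r$ points.

For each $t\in S\setminus\{x,y\}$ with color in $A$, create a pool point $p_t$ of
color $c(t)$ with cell $\{t\}$. Create $p_x$ of color $c(x)$ with cell $\{x,y\}$,
and $p_y$ of color $c(y)$ with cell $B$. Pool points of colors outside $A$ have
empty cells. Set $d(p,t)=1$ for $t\in C_p$, and $d(p,t)=2$ for the other
$t\in S$. The only triangle that could violate the metric condition has sides
$1,1,3$. It does not occur, since the cells are disjoint and have diameter at
most $2$.

The points of $S\cup P$ with colors in $A$ are partitioned into the
$\sum_{i\in A}k_i$ sets $\{t,p_t\}$, $\{x,y,p_x\}$, and $\{p_y\}$. Within each
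set, all points are adjacent. A reply that is not bad takes exactly one point
from each, so it takes $p_y$. It must then remove all of $B$ as well as one of
$x,y$, which is more than $r$ points.
\end{proof}

Lemmas~\ref{lem:game} and~\ref{lem:three} prove the first part of
Theorem~\ref{thm:three}.

\section{Tight Bound for 44 or More Groups}

In this section, we give a winning strategy for $\mu=4$. Set
\[
W=600r^2,\qquad L=20W,
\]
and choose $44$ active colors with quotas at least $132L$. The constant
$C=2\cdot10^6$ suffices for this; we have not tried to optimize $C$ or the number
of colors. Let $\nu$ denote the size of a maximum matching of adjacent pairs in
the current configuration. The adversary must keep $\nu\ge1$.

\subsection{Pools and Stocks}

The adversary specifies a pool through its cells, which may be empty. The cells
are \emph{valid} if they are disjoint, each has diameter at most $2$, and no two
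points in different cells are adjacent. A point of $S$ is \emph{covered} if it
lies in a cell. For $p\in P$ and $t\in S$, define
\begin{equation}\label{eq:dist}
d(p,t)=\begin{cases}
1&\text{if $t\in C_p$,}\\
2&\text{if $t$ is not covered and has no mate in $C_p$,}\\
3&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:metric}
If the cells are valid, then $S\cup P$ is a metric space.
\end{lemma}

\begin{proof}
Consider distinct $p,p'\in P$ and $t\in S$. We need $d(p,t)+d(p',t)\ge4$. If one
term is $1$, then $t$ is covered and lies in only one cell, so the other term is
$3$. Otherwise both terms are at least $2$.

Now consider $p\in P$ and distinct $t,t'\in S$, with $d(p,t)\le d(p,t')$. A
triangle inequality can fail only if $d(p,t)=1$, so let $t\in C_p$. If
$d(p,t')=1$, then $d(t,t')\le2$ by the diameter bound. If $d(p,t')=2$, then $t$
and $t'$ are not mates, so $d(t,t')\le3$. If $d(p,t')=3$, we must show that $t'$
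is not adjacent to $t$. Suppose it is. Then $t'$ lies in no other cell, so it is
not covered, and it is within distance $3$ of all of $C_p$. This gives
$d(p,t')=2$, a contradiction.
\end{proof}

\begin{definition}[Bundle and Stock]
A \emph{bundle} is a set of points at mutual distance $2$; a single point is also
a bundle. A \emph{stock} is a set of $W$ points of one color in which every
distance is $2$ or $4$. An active color is \emph{stocked} if it has a stock.
\end{definition}

\begin{lemma}\label{lem:bundles}
For every integer $b\ge1$, any $w$ points of a stock contain at least $w/b-r$
disjoint bundles of size $b$.
\end{lemma}

\begin{proof}
While at least $rb$ points remain, we can greedily choose $b$ of them with no two
mates, and set them aside as a bundle. Fewer than $rb$ points are left at the end.
\end{proof}

An \emph{idle round} is a round in which all cells are empty.

\begin{lemma}\label{lem:idle}
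An idle round decreases $\nu$ by at most $r$, does not increase it, and keeps
every stocked color stocked.
\end{lemma}

\begin{proof}
At most $r$ points are removed. The inserted points are at distance $2$ from all
earlier points and $4$ from each other, so they create no adjacent pair. Each
color gains as many points as it loses, and the new points can replace those lost
from its stock.
\end{proof}

\subsection{The Strategy}

The strategy, given in Algorithm~\ref{alg:adv}, alternates idle rounds with
\emph{phases}, whose purpose is to create stocks. A \emph{direct} phase starts
with $L-r<\nu\le L$. An \emph{amplifying} phase starts with $1\le\nu\le r$ and at
least $22$ stocked colors. Any step of the strategy may last forever, which is
harmless as long as the configurations remain bad.

\begin{algorithm}[t]
\caption{\sc Adversary}\label{alg:adv}
\begin{algorithmic}[1]
\State start with one adjacent pair and all other distances equal to $2$
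\Loop
  \If{$\nu>L$}
    \State play idle rounds while $\nu>L$, and then play a direct phase
  \Else
    \State play idle rounds while $\nu>r$, and then play an amplifying phase
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{Setting up a phase.}
Call the points present at the start of the phase \emph{old}. Fix a maximum
matching $M$ of adjacent old points, and let $U$ be its set of endpoints. No two
old points outside $U$ are adjacent.

For a set $A$ of $11$ active colors, let $u$ count the points of $U$ with color in
$A$, and let $j$ count the edges of $M$ with both colors in $A$. For uniformly
random $A$,
\[
\mathbb E[u]=\frac\nu2,\qquad
\mathbb E[j]\ge\frac{11\cdot10}{44\cdot43}\,\nu>\frac{\nu}{18}.
\]
In a direct phase, we choose $A$ with $j\ge\nu/18\ge W+r$. In an amplifying
phase, we use $\mathbb E[9j-u]>0$ to choose $A$ with $u<9j$; in this case
$1\le j\le r$.

We divide the active colors into a \emph{head}, which contains $A$, and a
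\emph{chain} $z_1,\dots,z_s$. Each active color $i$ gets a \emph{reserved set}
$T_i\supseteq U_i$ of old points of color $i$. Each head color $i$ also gets
$|T_i|$ \emph{spare slots}. Every spare slot has a \emph{load}, which is a bundle
of old points outside $U$, and the loads are disjoint. For a head color $i$, the
set $T_i$ consists of $U_i$ and the load points of color $i$. No load point has a
color in $A$, so the colors of $A$ have $u$ spare slots in total.

\begin{itemize}
\item In a direct phase, the head is $A$ and $s=33$. The load of each spare slot
is a single point of color $z_1$.
\item In an amplifying phase, at least $11$ stocked colors lie outside $A$. Call
one of them $g$, and let $Y$ be a set of ten others. The head is
$A\cup\{g\}\cup Y$ and $s=22$. Put
\[
b=24r,\qquad b'=\left\lceil\frac{W+r}{jb}\right\rceil.
\]
Each spare slot of a color in $A$ is loaded with $b$ points from the stock of $g$.
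Each spare slot of $g$ is loaded with $b'$ points from the stock of a color in
$Y$. Each spare slot of a color in $Y$ is loaded with a single point of color
$z_1$.
\end{itemize}

In both cases, let $Q_1$ be the set of load points of color $z_1$. For
$1\le h<s$, let $Q_{h+1}$ be a set of $|Q_h|+4L$ old points of color $z_{h+1}$
outside $U$. For the chain colors, set $T_{z_h}=U_{z_h}\cup Q_h$.

\begin{lemma}\label{lem:setup}
The loads and the sets $Q_h$ can be chosen as described.
\end{lemma}

\begin{proof}
In an amplifying phase, $|U|\le2r$. By Lemma~\ref{lem:bundles}, the stock of $g$
has at least $(W-2r)/b-r\ge2r\ge u$ disjoint bundles of size $b$ outside $U$.
Color $g$ then has at most $ub+2r$ spare slots. Since
$jbb'\le W+r+jb\le625r^2$, we have
\[
\frac{W-2r}{b'}\ge\frac{598}{625}\,jb\ge0.95\,jb.
\]
The number of disjoint bundles of size $b'$ outside $U$ in the ten stocks of $Y$
is therefore at least
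\[
10(0.95\,jb-r)=9jb+12jr-10r\ge ub+2r,
\]
as required.

The size of $Q_1$ is at most $10W+2r$ in an amplifying phase, and at most $2\nu$
in a direct phase. In both cases $|Q_1|\le2L$, so $|Q_h|\le130L$ for all $h$.
Every active color has at least $132L-|U|\ge130L$ old points outside $U$.
\end{proof}

\paragraph{Playing a phase.}
Every old point of an active color $i$ that is not reserved gets its own
\emph{home slot} of color $i$. This slot has an empty load, and the point is its
first \emph{member}. Spare slots initially have no members. In each round, the
adversary offers the following pool points for the active colors.

\begin{itemize}
\item For each slot, it offers one point of the slot's color. The cell consists of
the surviving members and surviving load points of the slot. If the player takes
this point, it becomes a member of the slot.
\item For each chain color $z_h$, it offers $|T_{z_h}|$ further points. Those that
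the player takes are called \emph{fresh}. If $h=s$, or if at least $W+r$ points of
$Q_{h+1}$ have been removed, their cells are empty. Otherwise, their cells are
distinct single points of $Q_{h+1}$ that survive and are not currently adjacent to
a fresh point.
\end{itemize}

Each active color $i$ thus has $k_i$ pool points. Points of $U$ and fresh points
are never covered during the phase. Let $f_h$ be the number of surviving fresh
points of color $z_h$. The phase ends as soon as $\nu>L$, or $f_h\ge W$ for all
$h$.

\subsection{Analysis}

\begin{lemma}\label{lem:valid}
In each round of a phase, the required cells exist and are valid.
\end{lemma}

\begin{proof}
A fresh point has at most one neighbor when it is inserted, and it gains none
later because it is never covered. So the points of $Q_{h+1}$ with a fresh
neighbor can be matched to distinct fresh points, and there are at most
$\nu\le L$ of them. If fewer than $W+r$ points of $Q_{h+1}$ have been removed,
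the number of available points is at least
\[
|Q_{h+1}|-(W+r)-L\ge|Q_h|+2L\ge|T_{z_h}|.
\]

The cells are disjoint by construction. Each new member of a slot is adjacent to
the earlier surviving members and to the surviving load, and the load is a
bundle. Hence every cell has diameter at most $2$.

Finally, consider two adjacent points. If both are old, one is in $U$ and is not
covered. Otherwise, the earlier point was in the cell of the later one when the
latter was inserted. Then either the later point is fresh and not covered, or
both lie in the cell of the same slot. So points in different cells are not
adjacent.
\end{proof}

\begin{lemma}\label{lem:fresh}
If $f_h\ge W$, then $z_h$ is stocked.
\end{lemma}

\begin{proof}
Fresh points inserted in the same round are at distance $4$. Let a fresh point
$p$ be inserted after a surviving fresh point $t$. The point $t$ is not covered.
The cell $C_p$ contains only old points, which are not mates of $t$.
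By~\eqref{eq:dist}, $d(p,t)=2$.
\end{proof}

The next lemma shows that the player cannot remove all adjacent pairs without
first stocking the whole chain.

\begin{lemma}\label{lem:bad}
Every configuration produced by a round of a phase is bad.
\end{lemma}

\begin{proof}
Suppose that a round produces a configuration with no adjacent pair. Then each
slot has at most one surviving member. If it has one, we call it \emph{occupied};
the entire load of an occupied slot has been removed.

For an active color $i$, let $\delta_i$ be the number of removed points of $T_i$.
Let $n_i$ be the number of its occupied spare slots if $i$ is in the head, and the
number of its surviving fresh points if $i$ is in the chain. Color $i$ has
$k_i-|T_i|$ home slots, so fairness gives
$k_i\le(|T_i|-\delta_i)+(k_i-|T_i|)+n_i$, that is,
\begin{equation}\label{eq:count}
n_i\ge\delta_i.
\end{equation}

Each of the $j$ edges of $M$ with both colors in $A$ has lost an endpoint.
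By~\eqref{eq:count}, at least $j$ spare slots with colors in $A$ are occupied. In
a direct phase, at least $j\ge W+r$ points of $Q_1$ have therefore been removed.
In an amplifying phase, we get $\delta_g\ge jb$. Applying~\eqref{eq:count} to $g$
gives $\sum_{i\in Y}\delta_i\ge jbb'\ge W+r$. Applying it to the colors of $Y$
shows again that at least $W+r$ points of $Q_1$ have been removed.

We claim that at least $W+r$ points have been removed from every $Q_h$. Suppose
this holds for $Q_h$ but not for $Q_{h+1}$. By~\eqref{eq:count}, $f_h\ge W+r$.
Removed points never return, so each fresh point of color $z_h$ was offered with
a single point of $Q_{h+1}$ as its cell. For two surviving fresh points, these
cells differ. Indeed, cells in one round are distinct, and in later rounds a
point with a fresh neighbor is not used as a cell. All these $f_h$ points of
$Q_{h+1}$ have been removed, since no adjacent pair remains. This contradiction
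proves the claim.

By~\eqref{eq:count}, $f_h\ge W+r$ for every $h$. A round inserts at most $r$
points, so every $f_h$ was at least $W$ before this round. The phase would then
have ended already.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
We show that whenever Algorithm~\ref{alg:adv} begins an iteration, either
$\nu>L$, or $\nu\ge1$ and at least $22$ colors are stocked. The first
configuration satisfies the second condition.

Suppose the statement holds at the beginning of an iteration. By
Lemma~\ref{lem:idle}, the idle rounds keep $\nu\ge1$, and if they end, the
starting conditions of the next phase hold. By Lemmas~\ref{lem:metric},
\ref{lem:setup}, and~\ref{lem:valid}, the phase can be played. By
Lemma~\ref{lem:bad}, it keeps $\nu\ge1$. If it ends with $\nu\le L$, then
$f_h\ge W$ for all $h$, and Lemma~\ref{lem:fresh} gives $s\ge22$ stocked colors.
So the statement holds at the next iteration.

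Every configuration is thus bad, and Lemma~\ref{lem:game} applies with $\mu=4$.
\end{proof}

\section{Matching Upper Bounds}

In this section, we give potentials that attain gap $4$ in general and gap $2$
for two groups. Following~\cite{AAB26}, call a set \emph{color separated} if its
points of equal color are at distance at least $\OPT/2$. Two points
\emph{conflict} if they have the same color and distance less than $\OPT/2$, or
different colors and distance less than $\OPT/4$. The next lemma is the repair
lemma of~\cite{AAB26}, with the size bound and argument
of~\cite[Lemma~3.4]{MNS26}. We include the proof for completeness.

\begin{lemma}\label{lem:repair}
Let $T$ be a color separated partial solution with $k-1$ points. There is a set
$P\subseteq S^*\setminus T$ with $|P|\le2^{m-1}$ such that adding $P$ to $T$, and
removing the points of $T$ that conflict with $P$, gives a fair set.
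\end{lemma}

\begin{proof}
Let $a$ be the color in which $T$ is short. Let $\Gamma_i(P)$ be the set of points
of $T_i$ that conflict with a point of $P$. A point of $T$ conflicts with at most
one point of $S^*$. The set $P=S^*$ satisfies
\[
|P_i|\ge|\Gamma_i(P)|+\mathbf 1_{[i=a]}\qquad\text{for all $i$}.
\]
Take a minimal subset $P\subseteq S^*$ satisfying these inequalities. They are
all equalities, since otherwise we could drop a point.

Draw an arc from color $i$ to color $i'$ if a point of $P_i$ conflicts with a
point of $T_{i'}$. Suppose there is a directed cycle, possibly a loop, and drop
one witnessing point of $P$ for each of its arcs. For each color on the cycle, the
left side falls by one and the right side by at least one. This contradicts
minimality. Hence the digraph is acyclic, and in particular $P\cap T=\emptyset$.

As $T$ is color separated, a point of $P$ conflicts with at most one point of
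each other color. In a topological order of the colors, $|P_i|$ is therefore at
most $\mathbf 1_{[i=a]}$ plus the sum of the earlier sizes. The running sum is $0$
before $a$, equals $1$ at $a$, and at most doubles at each later color.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $m$, some potential has locality gap at most $4$ for moves of size
$2^{m-1}$. For $m=2$, some potential has locality gap at most $2$ for moves of
size $2$.
\end{lemma}

\begin{proof}
Let $\alpha=\OPT/4$ for the first statement and $\alpha=\OPT/2$ for the second.
The potential minimizes, in lexicographic order, the number $k-|S|$, the number of
pairs of equal color at distance less than $\OPT/2$, and the number of all pairs
at distance less than $\alpha$.

A local optimum $S$ is clearly fair. Every point is at distance less than $\OPT/2$
from at most one point of $S^*$. So for any $q\in S_i$, some point of $S_i^*$ is at
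distance at least $\OPT/2$ from all of $S_i\setminus\{q\}$. Exchanging $q$ for this
point shows that $S$ is color separated.

Suppose that $q,q'\in S$ are distinct and $d(q,q')<\alpha$. For $\alpha=\OPT/4$,
apply Lemma~\ref{lem:repair} to $S\setminus\{q\}$. The result is fair and color
separated and has fewer pairs at distance less than $\alpha$, a contradiction.

For $m=2$ and $\alpha=\OPT/2$, the colors of $q$ and $q'$ differ. By counting,
there are $p,p'\in S^*$ at distance at least $\alpha$ from all of
$S\setminus\{q\}$ and all of $S\setminus\{q'\}$, respectively. If $c(p)=c(q)$,
exchange $q$ for $p$. If $c(p')=c(q')$, exchange $q'$ for $p'$. Otherwise, exchange
$q,q'$ for $p,p'$. Each case gives an improving move, a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:three}. The proof also shows that
fairness and color separation can be enforced by the first two priorities of a
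potential. Our lower bounds therefore apply as well to searches confined to fair,
color separated sets, as in~\cite{AAB26}.

\section{Tight Bound for Two Groups under Updates}

In this section, we prove Theorem~\ref{thm:dynamic}. An update inserts or deletes
one point of $X$, and $n$ bounds the number of points present. The algorithm
outputs a fair set initially and after each update. It has \emph{amortized
recourse $r$} if, for every $\tau$, at most $r\tau+k$ removals from its set occur
during the first $\tau$ updates.

For the upper bound, we keep a color separated fair set of diversity at least
$\OPT/4$, found initially by the search of Lemma~\ref{lem:upper}. Nothing changes
unless a selected point is deleted. In that case, Lemma~\ref{lem:repair} restores
these properties by replacing at most $2^{m-1}$ points. For fixed $m$, we can find
such a replacement by enumeration.

For the lower bound, we use Label Cover. An instance is a simple bipartite graph
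with sides $V$ and $V'$, in which all vertices of $V$ have the same degree,
together with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge.
A labeling $\sigma$ satisfies $e=vv'$, where $v\in V$, if
$\pi_e(\sigma(v))=\sigma(v')$. Its \emph{value} is the fraction of satisfied edges.
We need the following form of the PCP theorem~\cite{AS98,ALM98} combined with
parallel repetition~\cite{Raz98}.

\begin{lemma}\label{lem:lc}
There is $\gamma>0$ such that, for every $\ell\ge1$, a 3SAT formula of size $N$
can be turned in time $N^{O(\ell)}$ into a Label Cover instance. If the formula is
satisfiable, some labeling has value $1$. Otherwise, every labeling has value at
most $2^{-\gamma\ell}$.
\end{lemma}

Given a Label Cover instance, take two copies of $V\times\Sigma$ as blue points.
Distinct points $(v,a)$ and $(w,a')$ of the same copy \emph{clash} if $v=w$, or if
$\pi_{vv'}(a)\ne\pi_{wv'}(a')$ for some common neighbor $v'$. Add one red point
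$o$. Clashing points are at distance $2$ and all other pairs are at distance $4$,
which defines a metric. The blue quota is $|V|$ and the red quota is $1$. For
$m>2$, each further group is a single point at distance $4$ from everything.

\begin{lemma}\label{lem:decode}
Given $|V|$ blue points and an integer $t\ge2$, we can find in polynomial time
either $t$ of them that pairwise clash, or a labeling of value at least
$1/(2t^2)$.
\end{lemma}

\begin{proof}
Work in a copy containing at least $|V|/2$ of the points. If $t$ of these points
share a vertex, they pairwise clash. Otherwise, they provide labels for at least
$|V|/(2t)$ vertices; fix one such label for each. If the labeled neighbors of some
$v'\in V'$ project to $t$ distinct values, we again have $t$ pairwise clashing
points. Otherwise, give each $v'$ its most frequent projected value. This
satisfies at least a $1/t$ fraction of the edges at labeled vertices of $V$, and
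those are at least a $1/(2t)$ fraction of all edges.
\end{proof}

\begin{lemma}\label{lem:attack}
Suppose that some labeling has value $1$, and that an algorithm maintaining a
factor $c<4$ has selected a set $Q$ of pairwise clashing points. Then four updates
force it to remove all of $Q$, keep $\OPT=4$, and restore the original instance.
\end{lemma}

\begin{proof}
Define a red point $p$ at distance $1$ from $Q$, at distance $3$ from the rest of
the copy containing $Q$, and at distance $4$ from all other points. For distinct
original points $x,y$, we have $d(x,y)\le d(p,x)+d(p,y)$, because the right side
is at least $4$ unless $x,y\in Q$. We also have $|d(p,x)-d(p,y)|\le d(x,y)$,
because the left side exceeds $2$ only when one point is in $Q$ and the other is
outside its copy. So the distances form a metric.

Insert $p$, delete $o$, insert $o$, and delete $p$. A labeling of value $1$, taken
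in the other copy, gives $|V|$ blue points at distance $4$ from each other and
from both red points. Hence $\OPT=4$ throughout. After the second update, the
algorithm must select $p$. Its diversity exceeds $1$, so it selects no point of
$Q$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:dynamic}]
Suppose an algorithm maintains a factor $c<4$ with amortized recourse $r\ge1$, and
set $t=4\lceil r\rceil+1$. Start it on the instance above and repeat the following
$k+1$ times. Apply Lemma~\ref{lem:decode} to its blue points. If this gives a
labeling, accept. Otherwise, perform the four updates of Lemma~\ref{lem:attack}
on the $t$ clashing points. Reject if no repetition accepts, or if the algorithm
exceeds its time bound or outputs a set that is not fair.

If some labeling has value $1$, the updates form a steady sequence. Rejection
would then mean at least $t(k+1)>4r(k+1)+k$ removals in $4(k+1)$ updates, which
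exceeds the recourse bound. So we accept. If every labeling has value less than
$1/(2t^2)$, we reject.

For constant $r$, a constant $\ell$ in Lemma~\ref{lem:lc} gives
$2^{-\gamma\ell}<1/(2t^2)$, and we decide 3SAT in polynomial time. For
$r=2^{\log^{1-\varepsilon}n}$, take $\ell=\lceil\log^{1/\varepsilon}N\rceil$. Then
$n=N^{O(\ell)}$ and $\log t=O((\ell\log N)^{1-\varepsilon})=o(\ell)$. The same
inequality holds for large $N$, and we decide 3SAT in quasi-polynomial time.
\end{proof}

\section{Conclusion}

For $44$ or more groups and moves of bounded size, no potential on the selected
points has a locality gap below $4$, and gap $2$ is possible only for at most two
groups. An improvement on the factor $4$ of~\cite{AAB26} for all constant $m$ must
therefore use something more, such as distances to unselected points, a carefully
chosen start, or moves that grow with the quotas. Unless
$\mathrm{P}=\mathrm{NP}$, a deterministic polynomial-time algorithm cannot
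maintain such an improvement with constant recourse.

For $3\le m\le43$, the best locality gap lies between $3$ and $4$. It would be
interesting to find the smallest number of groups that forces gap $4$, and to
decide whether some potential achieves gap $3$ for three groups.

\end{document}
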